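# Low-Rank Coding at Rate $1/K^4$: Inference Beyond Accelerated Proximal Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank code minimizes $\frac12\|AX-Y\|_{\mathrm F}^2+\lambda\|X\|_*$. Accelerated proximal gradient (APG) computes it at rate $O(1/K^2)$, or in $O(\kappa^{1/2}\log(1/\epsilon))$ steps when $A^\top A$ has condition number $\kappa$. We give an algorithm with rate $O(1/K^4)$ for every explicitly given dictionary $A$. When $A$ has full column rank, it needs $O(\kappa^{1/4}\log(1/\epsilon))$ steps. A step is a constant number of matrix products and spectral decompositions in exact arithmetic. The step counts do not depend on the dimensions, on $\lambda$ or on the rank of the code. For normalized dictionaries and bounded inputs, unrolling the algorithm gives a polynomial-size ReLU encoder of depth $O(\epsilon^{-1/4})$ up to one logarithmic factor. Its objective error is at most $\epsilon(1+\|X^*\|_{\mathrm F}^2)$ on every such input, where $X^*$ is the optimal code. The results require the dictionary to act by left multiplication, and they do not cover $\ell_1$ codes.

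## Introduction

Least squares with a nuclear norm penalty is a basic model in multivariate regression (Yuan et al. 2007), multi-task learning (Argyriou, Evgeniou, and Pontil 2008; Pong et al. 2010) and low-rank coding. If the dictionary has orthonormal columns, one singular value thresholding (SVT) gives the code (Cai, Candès, and Shen 2010). Otherwise the code is computed iteratively. APG has rate $O(1/K^2)$ (Beck and Teboulle 2009; Ji and Ye 2009). For a dictionary of full column rank, restarted APG and tuned splitting methods (Giselsson and Boyd 2017) take $O(\kappa^{1/2}\log(1/\epsilon))$ steps. These are the best dimension-free bounds known to us. Interior-point methods avoid the polynomial dependence on $\kappa$, but their iteration bounds grow with the dimension and their linear systems are much larger.

Predictive models replace the iterations by a neural encoder (Gregor and LeCun 2010; Sprechmann, Bronstein, and Sapiro 2015). The predictive coding machine (PCM) of Li, Liu, and Fu (2018) treats sparse and low-rank codes together and trains the encoder on targets produced by APG. Three gaps remain in the theory.

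First, the stated rate of PCM depends on the number of proximal steps in the same way as that of APG.

Second, the encoder is fitted to training data, and Li, Liu, and Fu point out that it need not recover the codes of other inputs.

Third, known speed-ups for encoders concern sparse codes and need a favorable dictionary, for example an incoherent one (Chen et al. 2018) or one with a special Gram factorization (Moreau and Bruna 2017).

In this paper, we show that low-rank inference can beat the APG rate for every dictionary. Direct preconditioning does not achieve this, because SVT is no longer the proximal map after a change of metric. The positive semidefinite cone, however, is invariant under every congruence. On symmetric matrices, row weights $t_i$ act as arithmetic means $(t_i+t_j)/2$, and a congruence divides these by the geometric means $\sqrt{t_it_j}$. This takes a square root of the condition number, and a splitting method takes a second one. The main work is to reduce the nuclear norm problem to this symmetric form, from any starting point and with only constant losses. Our contributions are as follows.

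- For dictionaries of full column rank, we compute low-rank codes in $O(\kappa^{1/4}\log(1/\epsilon))$ steps.
- For arbitrary dictionaries, including overcomplete ones, we obtain error $O(\|A\|^2\|X^*\|_{\mathrm F}^2/K^4)$ after $K$ steps.
- For normalized dictionaries, we construct a polynomial-size ReLU encoder with the corresponding depth, up to a logarithm. Its guarantee holds for all bounded inputs.

**Notation.** The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_{\mathrm F}$ and $\|X\|_*$. We write $\langle X,Z\rangle=\operatorname{tr}X^\top Z$, $\|X\|_Q^2=\langle X,QX\rangle$ and $|X|=(XX^\top)^{1/2}$. The SVT operator $\mathcal S_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. For symmetric $S$, $[S]_+$ is its projection onto the positive semidefinite cone. Constants in $O(\cdot)$ are absolute, and $0<\epsilon\le1/2$.

## Balanced Lifted Coding (BLC)

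This section first lifts the coding problem to the semidefinite cone. It then describes the algorithm and states its guarantees. The proofs are in the supplementary materials.

### Problem formulation

Given $A\in\mathbb R^{d\times p}$, $Y\in\mathbb R^{d\times n}$ and $\lambda>0$, the low-rank coding problem is

$$\min_{X\in\mathbb R^{p\times n}}F(X)=\tfrac12\|AX-Y\|_{\mathrm F}^2+\lambda\|X\|_*.\tag{1}$$

Let $X^*$ be a minimizer and $F^*=F(X^*)$. Up to a constant, (1) is the case $Q=A^\top A$, $B=A^\top Y$ of

$$F(X)=\tfrac12\|X\|_Q^2-\langle B,X\rangle+\lambda\|X\|_*.\tag{2}$$

A *step* is a constant number of products, entrywise operations, and singular value or symmetric eigenvalue decompositions of matrices of size $p\times p$ or $p\times n$. We form $Q$ and $B$ once.

Suppose for now that $\mu I\preceq Q\preceq LI$ with $\mu>0$, and put $\kappa=L/\mu$. Measure $X$ in units of $\lambda/L$, and set $G=LQ^{-1}$ and $R=GB/\lambda$. Up to a positive factor and an additive constant, (2) becomes

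$$f_R(X)=\|X-R\|_{G^{-1}}^2+2\|X\|_*,\qquad I\preceq G\preceq\kappa I.\tag{3}$$

The variational form of the nuclear norm (Argyriou, Evgeniou, and Pontil 2008) gives the lifted objective

$$\phi_R(W)=\operatorname{tr}R^\top(G+W)^{-1}R+\operatorname{tr}W,\qquad W\succeq0.\tag{4}$$

### Splitting in balanced coordinates

Put $s=(4\kappa)^{1/4}$ and $J=\lceil7s\rceil$. One *round* maps $X_t$ to $X_{t+1}$ as follows.

- **Clip the residual.** Set
$$X=X_t+G^{1/2}\mathcal S_{\sqrt\kappa}\big(G^{-1/2}(R-X_t)\big).\tag{5}$$

- **Set aside the large singular values and lift.** Set
$$N=\mathcal S_\kappa(X),\qquad\widetilde R=R-N,\qquad W=|X-N|.\tag{6}$$

- **Balance.** Compute
$$\begin{gathered}P=G+W,\qquad M=P^{-1}\widetilde R\widetilde R^\top P^{-1},\qquad T=P^{1/2}(I+M)P^{1/2},\\ C=P^{1/2}T^{-1/4},\qquad E=C^\top(I-M)C,\qquad\Omega=C^{-1}WC^{-\top}.\end{gathered}\tag{7}$$
On symmetric matrices define $\mathcal HU=\frac12(T^{1/2}UT^{-1/2}+T^{-1/2}UT^{1/2})$.

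- **Split.** From $U_0=0$, for $k=0,\dots,J-1$, compute
$$\begin{aligned}V_k&=\big[\Omega+U_k-s^{-1}(\mathcal HU_k+E/2)\big]_+-\Omega,\\ U_{k+1}&=U_k+2s(s+\mathcal H)^{-1}(V_k-U_k).\end{aligned}\tag{8}$$

- **Recover the code.** With $\bar V=J^{-1}\sum_kV_k$, set
$$W^+=W+\tfrac12C\bar VC^\top,\qquad X_{t+1}=N+W^+(G+W^+)^{-1}\widetilde R.\tag{9}$$

In an eigenbasis of $T$, both $\mathcal H$ and $(s+\mathcal H)^{-1}$ act entrywise. An iteration of (8) therefore needs one eigendecomposition, and a round takes $J+O(1)$ steps.

> **Algorithm 1** Low-rank inference via BLC.
>
> **Initialize:** $G$, $R$, $s$, $J$ as above, and any $X_0$.
>
> **for** $t=0,1,2,\dots$ **do**
>
> &emsp;compute $X$, $N$, $\widetilde R$, $W$ by (5) and (6), and the matrices in (7);
>
> &emsp;run $J$ iterations of (8);
>
> &emsp;compute $X_{t+1}$ by (9).
>
> **end for**
>
> **Return** the last iterate multiplied by $\lambda/L$.

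**Remark 1.** Several ingredients are classical. Iteration (8) is Peaceman–Rachford splitting (Lions and Mercier 1979), applied to a model of proximal Newton type (Lee, Sun, and Saunders 2014). Projection onto the semidefinite cone after a congruence appears in Higham (2002). For linear equations without constraints, the square-root gain from a product preconditioner underlies the alternating direction implicit method (Peaceman and Rachford 1955). What we add is the reduction in Lemmas 2–4 below. It gives a model with condition number $O(\sqrt\kappa)$ that always captures a fixed fraction of the optimality gap.

### Convergence Guarantee

Our main result is a contraction by an absolute constant in each round. Iterates are stated in the original units.

**Theorem 1.** *Consider (2) with $\mu I\preceq Q\preceq LI$, $\mu>0$ and $\kappa=L/\mu$. For every $B$, every $\lambda>0$ and every $X_t$,*

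$$F(X_{t+1})-F^*\le\tfrac{47}{48}\big(F(X_t)-F^*\big).$$

*Hence Algorithm 1 multiplies the gap by at most $\epsilon$ in $O(\kappa^{1/4}\log(1/\epsilon))$ steps.*

For a general dictionary we use decreasing regularization, following Allen-Zhu and Hazan (2016). Take $L>0$ with $L\ge\|A\|^2$, and let $X^{(0)}=0$. Stage $j\ge1$ starts at $X^{(j-1)}$, runs 53 rounds with $Q=A^\top A+2^{-j}LI$ and $\kappa=2^j+1$, and returns $X^{(j)}$.

**Theorem 2.** *For every instance of (1), let $\widehat X$ be the result of the last stage completed within $K\ge1$ steps. Then*

$$F(\widehat X)-F^*=O\!\left(\frac{L\|X^*\|_{\mathrm F}^2}{K^4}\right).$$

Unrolling the stages gives an encoder. It reads the whole matrix $Y$, since the low-rank code of one column depends on the other columns.

**Theorem 3.** *Let $\|A\|\le1$, $0<\lambda\le1$ and $\beta=dpn/\epsilon$. There is a feedforward ReLU network $d_e$ with biases, with $\beta^{O(1)}$ units and depth $O(\epsilon^{-1/4}\log\beta)$, such that every $Y\in[-1,1]^{d\times n}$ satisfies*

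$$F(d_e(Y))-F^*\le\epsilon\,(1+\|X^*\|_{\mathrm F}^2).$$

The same implementation of APG gives the depth bound $O(\epsilon^{-1/2}\log\beta)$. Theorem 3 constructs the weights directly and makes no claim about gradient training.

PCM also allows a general smooth data term. The next result covers such terms, and it reduces the size of the matrices when $n\ll p$.

**Proposition 1.** *Let $Q$ and $\kappa$ be as in Theorem 1.*

*(a) Suppose that $h$ is differentiable and that, for some $\chi\ge1$ and all $X,X'$,*

$$\tfrac1{2\chi}\|X'-X\|_Q^2\le h(X')-h(X)-\langle\nabla h(X),X'-X\rangle\le\tfrac12\|X'-X\|_Q^2.$$

*Then one gradient of $h$ and one round multiply the gap of $h+\lambda\|\cdot\|_*$ by at most $1-1/(48\chi)$.*

*(b) Let $r=\min\{p,n\}$, and charge $O(kl\min\{k,l\})$ operations for decomposing a $k\times l$ matrix. Apart from one-time changes of basis, the gap of (2) at $X=0$ can be multiplied by at most $\epsilon$ in*

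$$O\Big(\big(pr^2+\kappa^{1/4}\min\{p,\;r\log2\kappa\}^3\big)\log(1/\epsilon)\Big)$$

*arithmetic operations.*

In the same coordinates, the bound for APG is $O(pr^2\kappa^{1/2}\log(1/\epsilon))$.

**Remark 2.** There is no conflict with the $1/K^2$ lower bound of Nemirovski and Yudin (1983). That bound concerns methods that see the objective only through local queries. BLC decomposes matrices built from $A^\top A$.

**Remark 3.** The semidefinite Procrustes problem $\min_{X\succeq0}\|AX-Y\|_{\mathrm F}^2$, with $Q=A^\top A\succ0$, needs no lifting. Write the increment as $Q^{-1/4}UQ^{-1/4}$, and apply Lemma 5 with $T=Q$ and $\Omega=Q^{1/4}XQ^{1/4}$. This halves the gap in $O(\kappa^{1/4})$ steps. The fast gradient method of Gillis and Sharma (2018) has the bound $O(\kappa^{1/2})$.

**Remark 4.** The constants are large and have not been optimized, particularly in Theorem 2. The improvement proved here is asymptotic, and we report no experiments.

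## Conclusion

For nuclear norm coding with a dictionary acting on the left, we improved the APG rate from $1/K^2$ to $1/K^4$. For dictionaries of full column rank, we improved the dependence on the condition number from $\kappa^{1/2}$ to $\kappa^{1/4}$. The method unrolls into an encoder whose guarantee covers all bounded inputs. We do not know whether the exponent $1/4$ is optimal.

## Supplementary Materials

Until the end of the proof of Theorem 1, we use the units of (3).

### Lifting, clipping and removal of large singular values

**Lemma 1.** *For all $R$, $X$ and $W\succeq0$,*

$$f_R\big(W(G+W)^{-1}R\big)\le\phi_R(W),\tag{10}$$

$$R^\top(G+|X|)^{-1}R\preceq(R-X)^\top G^{-1}(R-X)+(X^\top X)^{1/2}.\tag{11}$$

*In particular, $\phi_R(|X|)\le f_R(X)$.*

*Proof.* Put $Z=(G+W)^{-1}R$, so that $R-WZ=GZ$. The factorization $WZ=W^{1/2}\cdot W^{1/2}Z$ gives $2\|WZ\|_*\le\operatorname{tr}W+\operatorname{tr}Z^\top WZ$. Adding $\operatorname{tr}Z^\top GZ$ proves (10).

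The matrices

$$\begin{pmatrix}G&R-X\\(R-X)^\top&(R-X)^\top G^{-1}(R-X)\end{pmatrix},\qquad\begin{pmatrix}|X|&X\\X^\top&(X^\top X)^{1/2}\end{pmatrix}$$

are positive semidefinite. The Schur complement of their sum gives (11). Taking traces in (11) and adding $\operatorname{tr}|X|=\|X\|_*$ gives the last claim. ∎

**Lemma 2.** *The matrices in (5)–(7) satisfy $f_R(X)\le f_R(X_t)$ and $I\preceq T\preceq4\kappa I$.*

*Proof.* Let $S=G^{-1/2}(R-X_t)$ have singular values $\sigma_i$, and let $D=\mathcal S_{\sqrt\kappa}(S)$. Then $G^{-1/2}(R-X)=S-D$ has spectral norm at most $\sqrt\kappa$. The quadratic term of $f_R$ falls by $\sum_i(\sigma_i^2-\kappa)_+\ge2\sqrt\kappa\|D\|_*$. The penalty rises by at most $2\|G^{1/2}D\|_*\le2\sqrt\kappa\|D\|_*$. This proves the first claim.

Since $\|X-N\|\le\kappa$, we have $I\preceq P\preceq2\kappa I$. Apply (11) to $\widetilde R$ and $X-N$, whose difference is $R-X$. This gives $\|P^{-1/2}\widetilde R\|^2\le2\kappa$. The second claim follows from $T=P+P^{-1/2}\widetilde R\widetilde R^\top P^{-1/2}$. ∎

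The next lemma bounds the cost of setting $N$ aside, however large $N$ is.

**Lemma 3.** *Let $\tau>0$ and $N=\mathcal S_\tau(X)$. For every $X'$,*

$$0\le\|X'-N\|_*+\|N\|_*-\|X'\|_*\le\|X'-X\|_{\mathrm F}^2/\tau.$$

*Proof.* The left side is the triangle inequality. For the right side, work in singular bases of $X$. Split off the first $k$ rows and columns, which correspond to the singular values above $\tau$. Let $Z_0=\operatorname{diag}(I_k,0)$, and let $D$ be $X'-X$ with its lower right block set to zero. Then

$$X'-N=\tau Z_0+D+\operatorname{diag}(0,X'_{22}).$$

Testing $X'$ against block diagonal contractions gives

$$\|X'\|_*\ge\operatorname{tr}X'_{11}+\|X'_{22}\|_*=\|N\|_*+\langle Z_0,\tau Z_0+D\rangle+\|X'_{22}\|_*.$$

The middle expression of the lemma is therefore at most

$$\|\tau Z_0+D\|_*-\langle Z_0,\tau Z_0+D\rangle=\langle Z-Z_0,\tau Z_0+D\rangle$$

for some $Z$ with $\|Z\|\le1$. Put $a=k-\langle Z,Z_0\rangle\ge0$. The first $k$ rows of $Z-Z_0$ have total squared norm at most $2a$, and so do its first $k$ columns. Since $D$ is supported on these rows and columns,

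$$\langle Z-Z_0,\tau Z_0+D\rangle\le-\tau a+2\sqrt a\,\|D\|_{\mathrm F}\le\|D\|_{\mathrm F}^2/\tau.\qquad∎$$

### The quadratic model

Write $\phi=\phi_{\widetilde R}$. For symmetric $\Delta$, define

$$m(\Delta)=\langle I-M,\Delta\rangle+\operatorname{tr}\big((I+M)\Delta P^{-1}\Delta\big).$$

Call $\Delta$ *feasible* if $W+\Delta\succeq0$.

**Lemma 4.**

*(a) Every feasible $\Delta$ satisfies $\phi(W+\Delta/2)\le\phi(W)+m(\Delta)/2$.*

*(b) For every $W'\succeq0$, some feasible $\Delta$ satisfies $m(\Delta)\le(\phi(W')-\phi(W))/4$.*

*Proof.* For feasible $\Delta$, applying the resolvent identity twice gives

$$\phi(W+\Delta)-\phi(W)=\langle I-M,\Delta\rangle+\operatorname{tr}\big(M\Delta(P+\Delta)^{-1}\Delta\big).\tag{12}$$

For (a), apply (12) to $\Delta/2$ and use $P+\Delta/2\succeq P/2$.

For (b), let $P'=G+W'$ and take the harmonic mean $P_h=2(P^{-1}+P'^{-1})^{-1}$. Then $G\preceq P_h\preceq2P$, so $D=P_h-P$ is feasible. With $S=P^{-1/2}P'P^{-1/2}$ we have

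$$D=P^{1/2}(S-I)(S+I)^{-1}P^{1/2},$$

$$\tfrac12(P+P')-P_h=\tfrac12P^{1/2}(S-I)^2(S+I)^{-1}P^{1/2}\succeq\tfrac12DP^{-1}D.$$

The first term of $\phi$ is linear in $(G+W)^{-1}$, and $P_h^{-1}$ is the average of $P^{-1}$ and $P'^{-1}$. Hence

$$\phi(W+D)\le\tfrac12\big(\phi(W)+\phi(W')\big)-\tfrac12\operatorname{tr}(DP^{-1}D).$$

On the other hand, (12) and $P_h\preceq2P$ give

$$\phi(W+D)\ge\phi(W)+\langle I-M,D\rangle+\tfrac12\operatorname{tr}(MDP^{-1}D).$$

Together these say that $2m(D/2)\le\frac12(\phi(W')-\phi(W))$. Take $\Delta=D/2$. ∎

By (7), $C^\top(I+M)C=T^{1/2}$ and $C^\top P^{-1}C=T^{-1/2}$. Thus, for symmetric $U$,

$$m(CUC^\top)=q(U):=\langle E,U\rangle+\langle U,\mathcal HU\rangle,\tag{13}$$

and $CUC^\top$ is feasible exactly when $U$ lies in $\mathcal K=\{U:\Omega+U\succeq0\}$.

**Lemma 5.** *Let $T\succ0$ have condition number at most $4\kappa$, let $E$ be symmetric, and let $\Omega\succeq0$. Then (8) yields $\bar V\in\mathcal K$ with $q(\bar V)\le\frac12\min_{\mathcal K}q$.*

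*Proof.* If $t_i$ are the eigenvalues of $T$, those of $\mathcal H$ are

$$\frac{t_i+t_j}{2\sqrt{t_it_j}}\in[1,2\sqrt\kappa]=[1,s^2].$$

The rest is a standard averaging argument for splitting methods. Write $\|U\|_{\mathcal H}^2=\langle U,\mathcal HU\rangle$. Let $U^*$ minimize $q$ on $\mathcal K$, and put $g=\mathcal HU^*+E/2$ and $\gamma=-q(U^*)$. For $U\in\mathcal K$,

$$q(U)-q(U^*)=2\langle g,U-U^*\rangle+\|U-U^*\|_{\mathcal H}^2,\qquad\langle g,U-U^*\rangle\ge0.\tag{14}$$

Taking $U=0$ gives $\|U^*\|_{\mathcal H}^2\le\gamma$.

Put $e_k=U_k-U^*$, $v_k=V_k-U^*$ and $a_k=\|(s+\mathcal H)e_k\|_{\mathrm F}$. For $z\in[1,s^2]$ we have $(s+z)^2\le(s+1)^2z$, so $a_0^2\le4s^2\gamma$.

The matrix $V_k$ is a projection onto $\mathcal K$. The projection inequality and the update in (8) read

$$\langle sv_k-(s-\mathcal H)e_k+g,\;v_k\rangle\le0,\qquad(s+\mathcal H)e_{k+1}=2sv_k-(s-\mathcal H)e_k.$$

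Squaring the second relation and using the first gives

$$a_{k+1}^2\le a_k^2-4s\|e_k\|_{\mathcal H}^2-4s\langle g,v_k\rangle.$$

In particular $a_k\le a_0$. Let bars denote averages over $0\le k<J$. Summing and using convexity,

$$\|\bar e\|_{\mathcal H}^2+\langle g,\bar v\rangle\le s\gamma/J.$$

Also $\bar v-\bar e=(s+\mathcal H)(e_J-e_0)/(2sJ)$, so $\|\bar v-\bar e\|_{\mathcal H}\le a_0/J\le2s\sqrt\gamma/J$. By (14) and $J\ge7s$,

$$q(\bar V)+\gamma\le2\langle g,\bar v\rangle+2\|\bar e\|_{\mathcal H}^2+2\|\bar v-\bar e\|_{\mathcal H}^2\le\Big(\frac27+\frac8{49}\Big)\gamma\le\frac\gamma2.\qquad∎$$

### Proof of Theorem 1

Define $\tilde f(X')=f_{\widetilde R}(X'-N)+2\|N\|_*$. Lemma 3 and $G^{-1}\succeq I/\kappa$ give

$$f_R(X')\le\tilde f(X')\le f_R(X')+2\|X'-X\|_{G^{-1}}^2.\tag{15}$$

In particular $\tilde f(X)=f_R(X)$. Now take $X'=(2X+X^*)/3$. Strong convexity gives

$$f_R(X')\le\tfrac23f_R(X)+\tfrac13f_R(X^*)-\tfrac29\|X-X^*\|_{G^{-1}}^2.$$

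The last term cancels the error term in (15), so

$$\tilde f(X')\le\tfrac23f_R(X)+\tfrac13f_R(X^*).\tag{16}$$

Let $W'=|X'-N|$. By Lemma 2, Lemma 5 applies. Together with (13) and Lemma 4(b), it gives $m(C\bar VC^\top)\le\frac18(\phi(W')-\phi(W))$. Lemma 4(a) then gives

$$\phi(W^+)\le\tfrac{15}{16}\phi(W)+\tfrac1{16}\phi(W').$$

Using (15), Lemma 1 and (16),

$$\begin{aligned}f_R(X_{t+1})&\le\tilde f(X_{t+1})\le\phi(W^+)+2\|N\|_*\\&\le\tfrac{15}{16}\tilde f(X)+\tfrac1{16}\tilde f(X')\le\tfrac{47}{48}f_R(X)+\tfrac1{48}f_R(X^*).\end{aligned}$$

Finally, $f_R(X)\le f_R(X_t)$ by Lemma 2. ∎

### Proof of Theorem 2

Put $\rho=\|X^*\|_{\mathrm F}$, $\mu_j=2^{-j}L$, $F_j=F+\frac{\mu_j}2\|\cdot\|_{\mathrm F}^2$ and $\delta_j(X)=F_j(X)-F_j(X^*)$. We show by induction that $\delta_j(X^{(j)})\le\mu_j\rho^2/2$.

On $z\ge0$, the function $F(zX^*)$ is quadratic and is minimized at $z=1$. Hence

$$F(0)-F(X^*)=\tfrac12\|AX^*\|_{\mathrm F}^2\le L\rho^2/2,\tag{17}$$

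which gives $\delta_0(0)\le0$.

For $j\ge1$,

$$\delta_j(X^{(j-1)})\le\delta_{j-1}(X^{(j-1)})+\mu_j\rho^2/2\le3\mu_j\rho^2/2.$$

Since $\min F_j\le F_j(X^*)$, Theorem 1 gives $\delta_j(X_{t+1})\le\frac{47}{48}\delta_j(X_t)$ in every round of stage $j$, whatever the sign of $\delta_j$. As $(47/48)^{53}<1/3$, the induction closes. Therefore

$$F(X^{(j)})\le F(X^*)+2^{-j}L\rho^2.\tag{18}$$

The first $j$ stages take at most $c\,2^{j/4}$ steps, for an absolute constant $c$. If stage $j\ge0$ is the last one completed, then $K<c\,2^{(j+1)/4}$. Thus $2^{-j}<2c^4/K^4$. ∎

### Proof of Theorem 3

Here "polynomial" means $\beta^{O(1)}$. The main point is that inverse-polynomial precision suffices, even though the network is deep.

*Reduction to one round.* Let $F'$ be (1) with $\lambda$ replaced by $\max\{\lambda,\epsilon/(2p)\}$. Then $F\le F'$, $F'(0)=F(0)$ and

$$F'(X^*)\le F^*+\epsilon(1+\rho^2)/4.$$

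The proof of (18) used the minimality of $X^*$ only for the inequality in (17), which remains true for $F'$. With $L=1$, running $\lceil\log_2(2/\epsilon)\rceil$ stages on $F'$ therefore gives a value at most $F'(X^*)+\epsilon\rho^2/2$.

Theorem 1 holds from every starting point, so objective errors made in different rounds only add up. Allow them a total of $\epsilon/4$. This gives the claimed accuracy. It also keeps the regularized objective below $F(0)+1$, so all iterates have polynomial norm. On such a set the objective has a polynomial Lipschitz constant.

It now suffices to approximate one round, on inputs of polynomial norm, to any prescribed inverse-polynomial error, with polynomial size and depth $O(J\log\beta)$. The values of $J$ over all rounds sum to $O(\epsilon^{-1/4})$.

*Basic operations.* A round consists of affine maps, matrix products and functions $\psi(S)$ of symmetric matrices. Here $\psi(z)$ is $z_+$, $\sqrt{z_+}$, or $\max\{z,1\}^\alpha$ with $|\alpha|\le1$. To see this, note that:

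- $P$, $T$ and $G+W^+$ are all at least $I$;
- $s+\mathcal H$ extends to a symmetric $p^2\times p^2$ matrix that is at least $I$;
- $\mathcal S_\tau(X)=X-\psi(XX^\top/\tau^2)X$ for $\psi(z)=\max\{z,1\}^{-1/2}$.

All matrices in an exact round have polynomial norm. For the loop, this follows from $a_k\le a_0$ and from $\|U^*\|_{\mathrm F}\le\|E\|_{\mathrm F}$, which holds because $q(U^*)\le0$.

A product of polynomially bounded numbers is approximated to inverse-polynomial error by one hidden layer of polynomial width. Use $xy=((x+y)^2-(x-y)^2)/4$ and interpolate the square piecewise linearly.

For $\psi(S)$, rescale so that $\|S\|\le1$. By Jackson's theorem, the rescaled $\psi$ is uniformly approximated to inverse-polynomial error by a polynomial of polynomial degree. Its Chebyshev coefficients are at most twice its supremum norm. The Chebyshev polynomials $\mathsf T_k(S)$ are computed in $O(\log\beta)$ levels of products from

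$$\mathsf T_{2k}=2\mathsf T_k^2-I,\qquad\mathsf T_{2k+1}=2\mathsf T_k\mathsf T_{k+1}-S.$$

Each level multiplies an existing spectral-norm error below $1/2$ by at most $5$, so the total amplification is polynomial. Every basic operation can thus be implemented to any inverse-polynomial error $\eta$ with polynomial size and depth $O(\log\beta)$. We symmetrize matrices where needed, and carry values forward by $z=z_+-(-z)_+$.

*Error propagation.* If symmetric $S,S'$ have orthonormal eigenpairs $(z_i,u_i)$ and $(z'_j,u'_j)$, then

$$\|\psi(S)-\psi(S')\|_{\mathrm F}^2=\sum_{i,j}|\psi(z_i)-\psi(z'_j)|^2\langle u_i,u'_j\rangle^2.$$

With Cauchy–Schwarz, this shows that each basic operation is $\frac12$-Hölder with a polynomial constant on the sets in question. Outside the loop a round has $O(1)$ such operations. They turn errors $\eta$ into errors $\beta^{O(1)}\eta^{c}$ for an absolute $c>0$.

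Inside the loop, put $\xi=U_k-s^{-1}(\mathcal HU_k+E/2)$, and let $\Pi$ be the projection onto $\mathcal K$. Then

$$(s+\mathcal H)U_{k+1}=s(2\Pi(\xi)-\xi)-E/2.$$

The map $2\Pi-I$ is nonexpansive, and $\|(s-\mathcal H)U\|_{\mathrm F}\le\|(s+\mathcal H)U\|_{\mathrm F}$. So the exact map $U_k\mapsto U_{k+1}$ is nonexpansive in the norm $\|(s+\mathcal H)\,\cdot\,\|_{\mathrm F}$, which is within a polynomial factor of the Frobenius norm.

While the computed iterates stay within distance $1$ of the exact ones, errors in the data and in the operations perturb this map additively by $\beta^{O(1)}\eta^c$. The $J$ perturbations add up, so for small $\eta$ the iterates do stay that close, by induction. Each $V_k$ is a polynomially Lipschitz function of $U_k$. The error of the whole round is therefore $\beta^{O(1)}\eta^{c'}$ for an absolute $c'>0$. A sufficiently small inverse-polynomial $\eta$ completes the proof. ∎

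### Proof of Proposition 1

(a) Let $F=h+\lambda\|\cdot\|_*$ have minimizer $X^*$ and gap $\delta$ at $X$. Run one round from $X$ on

$$\widehat F(X')=h(X)+\langle\nabla h(X),X'-X\rangle+\tfrac12\|X'-X\|_Q^2+\lambda\|X'\|_*.$$

This has the form (2) up to a constant, and

$$F(X')\le\widehat F(X')\le F(X')+\tfrac12(1-1/\chi)\|X'-X\|_Q^2.$$

At $X'=X+(X^*-X)/\chi$, the strong convexity of $F$ cancels the last term, so $\min\widehat F\le F(X)-\delta/\chi$. By Theorem 1, the round returns a point where $F\le\widehat F\le F(X)-\delta/(48\chi)$.

(b) Projecting the rows of $X$ onto the row space of $B$ does not increase (2). After orthogonal changes of basis, we may therefore assume that $n=r$ and that $Q$ is diagonal.

Round each diagonal entry of $Q$ up to the nearest number $2^{-i}L$ with integer $i\ge0$. The resulting $\widehat Q$ satisfies $\widehat Q/2\preceq Q\preceq\widehat Q$. Its spectrum lies in $[\mu,L]$ and has at most $\log_22\kappa$ distinct values. Apply (a) with $\widehat Q$ and $\chi=2$.

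In each round, project the columns of $X$ and of $\nabla h(X)$ onto each eigenspace of $\widehat Q$, and let $\mathcal V$ be the span of these projections. This space is invariant under $\widehat Q$ and has dimension at most $k=\min\{p,2r\log_22\kappa\}$. Projecting the columns of $X'$ onto $\mathcal V$ does not increase $\widehat F(X')$. So the round can be run inside $\mathcal V$ with the same guarantee.

Working one eigenspace at a time, a basis of $\mathcal V$ and the changes of coordinates cost $O(pr^2)$ operations. Since $r\le k$, the round itself costs $O(\kappa^{1/4}k^3)$. By (a), $O(\log(1/\epsilon))$ rounds suffice. ∎
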